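\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\title{Can Truthful Mechanisms Approximate\\ Market Equilibria for Chores?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mechanisms without money that divide $m$ homogeneous divisible items among $n$ agents with additive preferences.
For \emph{goods}, a truthful mechanism can give every agent a constant fraction of her utility in the \emph{competitive equilibrium from equal incomes (CEEI)}.
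Li, Tao, Wang, Wu, Yang, and Zhou recently showed that truthfulness, envy-freeness, and proportionality can be transferred from goods to \emph{chores}.
We prove that the CEEI guarantee cannot be transferred, even in much weaker forms.

For every $n\ge2$ and $\eps>0$, and sufficiently many chores, every truthful mechanism has an instance in which one agent, by raising her own cost by at most an $\eps$ fraction, could remove all but an $\eps$ fraction of the cost of every other agent.
Consequently, as $m\to\infty$, the best factor within which a truthful mechanism can satisfy the equilibrium conditions is exactly $n$, which is achieved by giving all chores to one agent.
The same construction shows that, with sufficiently many chores, no truthful mechanism approximates the \emph{core} within a factor of $\sqrt n/2$.
Moreover, for every fixed $n\ge2$, the equilibrium costs cannot be truthfully approximated within a factor of $2^{o(m)}$.
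All three factors are constant for goods.
The lower bounds assume neither smoothness nor anonymity, and they extend to mechanisms with any fixed finite \emph{incentive ratio}.
\end{abstract}

\section{Introduction}

A standard way to divide items both fairly and efficiently is to simulate a market.
For goods, every agent receives one unit of artificial money and buys her favorite affordable bundle.
For chores, every agent must earn one unit and does so at the least possible cost.
An allocation obtained at market-clearing prices is a \emph{competitive equilibrium from equal incomes (CEEI)}~\cite{Var74,BMSY17}.
It is \emph{envy-free (EF)}, \emph{proportional (PROP)}, and \emph{Pareto optimal (PO)}.
It also lies in the \emph{core}: no coalition can make all its members better off by leaving with its proportional share of every item.

When preferences are private, this ideal cannot be met exactly.
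Already for two agents with additive utilities, truthfulness and PO force a dictatorship~\cite{Sch97}.
One therefore looks for truthful approximations, and what is known depends on the nature of the items.

\paragraph{Truthful Approximation for Goods.}
The \emph{Partial Allocation} mechanism of \cite{CGG13} is truthful and guarantees every agent a $1/e$ fraction of her CEEI utility, for any numbers of agents and goods.
It discards some goods, but this can be avoided at the price of another factor of $2$ (Corollary~\ref{cor:goods}).
Alternatively, one can output the CEEI itself, in which case no agent can more than double her utility by misreporting~\cite{CDZZ12,BTWY25}.

\paragraph{Truthful Approximation for Chores.}
Li et al.~\cite{LTW25} turn any mechanism for divisible goods into one for divisible chores while preserving truthfulness, EF, and PROP.
They observe that their transformation does not preserve PO when $n\ge3$.
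They obtain truthfulness, EF, and PO together when costs take only two values.
For general additive costs, they show that no \emph{smooth} truthful mechanism for two agents approximates the optimal social cost within a factor independent of $m$.
The question behind their work is when the tools developed for goods can be applied to chores.
Their results leave it open for Partial Allocation, so we ask:

\begin{quote}
\em Can some other transformation, or a mechanism designed directly for chores, truthfully approximate the CEEI within a constant factor?
\end{quote}

\subsection{Our Contributions}

We answer this question negatively under three successively weaker notions of approximation, each of which Partial Allocation satisfies for goods with factor $e$.
Items are divisible and costs are additive throughout.
To our knowledge, no super-constant lower bound for truthful mechanisms was known under any of the three notions.

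We begin with the notion of \cite{CGG13}: there should be a CEEI in which every agent bears at least $1/\alpha$ of her cost under the mechanism.
Although the mechanism is free to choose the equilibrium, truthfulness forces $\alpha\ge 2^{m/(320n)}/(40n)$ for every $n\ge2$ (Theorem~\ref{thm:close}).
Thus no factor independent of $m$ is achievable, even for two agents.

That bound exploits the sensitivity of exact equilibria to the costs, so it is natural to relax the equilibrium conditions instead.
We call an allocation an \emph{$\alpha$-CEEI} if there are prices at which every agent's cost is at most $\alpha$ times the cheapest way for her to earn an equal share.
Giving all chores to one agent yields an $n$-CEEI.
Our main result is that this is optimal: for every $n\ge 2$ and $\delta>0$, no truthful mechanism always returns an $(n-\delta)$-CEEI once $m$ is large enough (Theorem~\ref{thm:ceei}).
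We then drop prices altogether and show that, for large $m$, no truthful mechanism approximates the core within a factor of $\sqrt n/2$ (Theorem~\ref{thm:core}).

The last two results follow from one structural statement (Lemma~\ref{lem:main}).
In its simplest form, it says that with enough chores, every truthful mechanism sometimes misses an extremely lopsided trade, in which one agent's cost grows by a factor of at most $1+\eps$ and all other costs shrink by a factor of $1/\eps$.
In the hard instance, the chores are the lattice points of a permutohedron, and each agent's private information is a single number with at most $n+1$ possible values.

The proofs use no characterization of truthful mechanisms, and hence need no smoothness, anonymity, or non-bossiness.
They also apply when an agent may gain any fixed factor $\rho$ by misreporting.
The first bound is then divided by $\rho$, and the other two are unchanged, although they need more chores.

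Our results have three limitations.
The construction behind Theorems~\ref{thm:ceei} and~\ref{thm:core} uses exponentially many chores.
For the core, a gap remains between $\sqrt n/2$ and $n$.
Finally, we do not rule out a truthful mechanism that is only required to approximate PROP and PO within constant factors.

\subsection{Other Related Work}

\paragraph{Markets for Chores.}
Bogomolnaia et al.~\cite{BMSY16,BMSY17} show that chores can have exponentially many equilibria and that no continuous selection from them exists.
An example in \cite[Appendix B]{CKMN24} shows that an approximate equilibrium can be far from every exact one.
These instability results are the closest precursors of Theorem~\ref{thm:close}.
They concern exact equilibria and do not by themselves bound what a truthful mechanism can approximate.
For the computational difficulty of markets with chores, see \cite{CGMM22,KMN26}; our bounds make no computational assumption.

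\paragraph{Truthful Chore Allocation.}
Truthful-in-expectation mechanisms achieve fairness and PO for restricted additive costs~\cite{SC25}, and a constant approximation of the maximin share for general additive costs~\cite{LTWZ26}.
The lower bound of \cite{LTW25} combines the two-agent characterization of \cite{FWVP23} with the instances of \cite{HSTZ11}.
Lower bounds linear in $n$ are known for truthful fractional scheduling with payments~\cite{ACK26}.
The last two results measure the sum or the maximum of the agents' costs, whereas our benchmarks never compare the costs of different agents.

\section{Preliminaries}

There is a set $N=[n]$ of $n\ge2$ agents and a set $O$ of $m$ homogeneous divisible items.
A \emph{bundle} is a vector $z\in[0,1]^O$, and an \emph{allocation} $\bfx=(x_1,\dots,x_n)$ consists of bundles with $\sum_{i\in N}x_i(o)=1$ for every $o\in O$.
For a function $f:O\to\R$, a bundle $z$, and a set $Y\subseteq O$, we write $f(z)=\sum_{o\in O}f(o)z(o)$ and $f(Y)=\sum_{o\in Y}f(o)$.
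Each agent $i$ has a utility function $v_i:O\to\R_{>0}$ when the items are goods, and a cost function $c_i:O\to\R_{>0}$ when they are chores.
Restricting to strictly positive costs only strengthens our lower bounds.

\subsection{Equilibria and Their Approximations}

\begin{definition}[CEEI]
An allocation $\bfx$ is a \emph{CEEI for goods (resp.\ chores)} if there are prices $p:O\to\R_{>0}$ such that, for every $i\in N$, we have $p(x_i)=1$, and $x_i(o)>0$ only if $o$ maximizes $v_i(o)/p(o)$ (resp.\ minimizes $c_i(o)/p(o)$).
\end{definition}

A CEEI always exists~\cite{BMSY17}.
For chores, the definition gives
\begin{equation}\label{eq:ceei}
p(O)=n,\qquad c_i(x_i)=\min_{o\in O}\frac{c_i(o)}{p(o)},\qquad p(o)=\min_{i\in N}\frac{c_i(o)}{c_i(x_i)},
\end{equation}
and only agents attaining the last minimum receive a part of $o$.
The same holds for goods with utilities and maxima.

\begin{definition}[Approximations]\label{def:approx}
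Let $\alpha\ge1$. For goods (resp.\ chores), an allocation $\bfx$ is
\begin{enumerate}
\item \emph{$\alpha$-close} if some CEEI $\bfx^*$ satisfies $\alpha\, v_i(x_i)\ge v_i(x_i^*)$ (resp.\ $c_i(x_i)\le\alpha\, c_i(x_i^*)$) for all $i\in N$;

\item an \emph{$\alpha$-CEEI} if there are prices $p:O\to\R_{\ge0}$ with $p(O)=n$ such that $\alpha\,p(o)\,v_i(x_i)\ge v_i(o)$ (resp.\ $p(o)\,c_i(x_i)\le\alpha\,c_i(o)$) for all $i\in N$ and $o\in O$;

\item in the \emph{$\alpha$-core} if there is no nonempty $S\subseteq N$ with bundles $(z_i)_{i\in S}$ such that $\sum_{i\in S}z_i(o)=|S|/n$ for all $o\in O$, and $v_i(z_i)>\alpha\,v_i(x_i)$ (resp.\ $\alpha\,c_i(z_i)<c_i(x_i)$) for all $i\in S$.
\end{enumerate}
\end{definition}

The second notion is the approximate form of \emph{proportional fairness}~\cite{Kel97}.
Indeed, if all $c_i(x_i)$ are positive, then $\bfx$ is an $\alpha$-CEEI for chores iff $\sum_{o}\min_i c_i(o)/c_i(x_i)\ge n/\alpha$, that is, iff
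\[
\frac1n\sum_{i\in N}\frac{c_i(y_i)}{c_i(x_i)}\ge\frac1\alpha\qquad\text{for every allocation }\bfy .
\]
The third notion is the usual multiplicative relaxation of the core (cf.~\cite{FMS18}).
Its cases $|S|=1$ and $S=N$ are approximate PROP and approximate PO.

\begin{lemma}\label{lem:chain}
For goods and for chores, every $\alpha$-close allocation is an $\alpha$-CEEI, and every $\alpha$-CEEI is in the $\alpha$-core.
\end{lemma}

\begin{proof}
Consider chores.
The first claim follows from \eqref{eq:ceei} by taking the prices of $\bfx^*$.
For the second, the bundles of a coalition $S$ have total price $|S|$, so some $i\in S$ has $p(z_i)\ge1$.
Then $\alpha\,c_i(z_i)\ge p(z_i)\,c_i(x_i)\ge c_i(x_i)$.
For goods, argue in the same way with a member who has $p(z_i)\le1$.
\end{proof}

\subsection{Mechanisms}

A \emph{mechanism} $\calM$ for chores maps each cost profile $\bfc=(c_1,\dots,c_n)$ to an allocation $\calM(\bfc)$, in which agent $i$ receives $\calM_i(\bfc)$.
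It satisfies a notion from Definition~\ref{def:approx} if all its outputs do.

\begin{definition}[Incentive Ratio and Truthfulness]
A mechanism $\calM$ for chores has \emph{incentive ratio at most $\rho$}, where $\rho\ge1$, if $c_i(\calM_i(\bfc))\le\rho\cdot c_i(\calM_i(c_i',c_{-i}))$ for all $\bfc$, $i$, and $c_i'$.
It is \emph{truthful} if this holds with $\rho=1$.
Truthfulness for goods is defined symmetrically.
\end{definition}

All these definitions are invariant under rescaling an agent's costs.
A mechanism for normalized costs, as in \cite{LTW25}, can thus be applied to arbitrary profiles by first normalizing the reports.
A randomized mechanism for divisible or indivisible chores defines a mechanism in our sense through its expected allocation, so our lower bounds cover its ex-ante guarantees as well.

The following monotonicity is the only consequence of incentives that our lower bounds use.

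\begin{lemma}\label{lem:mono}
Suppose that $\calM$ has incentive ratio at most $\rho$ and that $c_i(o)\le c_i'(o)$ for all $o\in O$.
Then $c_i(\calM_i(\bfc))\le\rho\cdot c_i'(\calM_i(c_i',c_{-i}))$.
\end{lemma}

\begin{proof}
We have $c_i(\calM_i(\bfc))\le\rho\cdot c_i(\calM_i(c_i',c_{-i}))\le\rho\cdot c_i'(\calM_i(c_i',c_{-i}))$.
\end{proof}

Finally, we record the guarantee for goods with which our results should be compared.

\begin{theorem}[Theorem 3.2 and Corollary 3.5 in \cite{CGG13}]\label{thm:pa}
For divisible goods, there is a truthful mechanism, which may leave parts of the goods unallocated, that gives every agent at least $1/e$ of her CEEI utility.
\end{theorem}

Since chores cannot be discarded, the comparison is fairer if goods cannot be discarded either.
We prove the following in Appendix~\ref{sec:goods}.

\begin{corollary}\label{cor:goods}
For divisible goods, there is a truthful mechanism that allocates everything and satisfies all three notions of Definition~\ref{def:approx} with $\alpha=2e$.
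\end{corollary}

\section{Approximating the Equilibrium Costs}

In this section, we show that the direct analog of Theorem~\ref{thm:pa} fails for chores.
We use two profiles that differ only in the rate at which the costs of agent $1$ decay.

\begin{theorem}\label{thm:close}
If a mechanism for $n\ge2$ agents and $m$ divisible chores is $\alpha$-close and has incentive ratio at most $\rho$, then
\[
\alpha\rho\ \ge\ \frac{2^{m/(320n)}}{40n}.
\]
\end{theorem}

In particular, for fixed $n$, every rule that selects a CEEI for chores has incentive ratio $2^{\Omega(m)}$, whereas the ratio for goods is $2$.

\begin{proof}
Let $O=\{o_0,\dots,o_{m-1}\}$.
For $w\in\{1,40\}$, define the profile $\bfc^w$ by
\[
c_1^w(o_k)=2^{-k/w}\qquad\text{and}\qquad c_j^w(o_k)=2^{k/(4n)}\quad\text{for }j\ge2.
\]
Consider any CEEI of $\bfc^w$, with prices $p$.
Let $\gamma_1$ be the cost of agent $1$.
By \eqref{eq:ceei}, the other agents have a common cost $\gamma_2$.
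The decreasing function $k\mapsto2^{-k/w}/\gamma_1$ and the increasing function $k\mapsto2^{k/(4n)}/\gamma_2$ meet at a unique real number $\kappa$; let $P$ be their value there.
Again by \eqref{eq:ceei},
\[
p(o_k)=
\begin{cases}
P\cdot2^{-(\kappa-k)/(4n)}, & k\le\kappa,\\
P\cdot2^{-(k-\kappa)/w}, & k\ge\kappa.
\end{cases}
\]
Agent $1$ receives all of $o_k$ if $k>\kappa$, and none of it if $k<\kappa$.
Since every agent earns one unit, $0\le\kappa\le m-1$.

\paragraph{Case 1: $w=1$.}
Agent $1$ earns at most $P(1+\frac12+\frac14+\cdots)$, so $P\ge1/2$.
If $\kappa\ge4n$, then the $4n$ chores with $\kappa-4n\le k<\kappa$ have price at least $1/4$ each, and the other $n-1$ agents earn at least $n$ in total, which is impossible.
Hence $\kappa<4n$ and
\begin{equation}\label{eq:steep}
\gamma_2=2^{\kappa/(4n)}/P\le4 .
\end{equation}

\paragraph{Case 2: $w=40$.}
Agents $2,\dots,n$ together earn at most $P/(1-2^{-1/(4n)})\le8nP$, where we used $1-2^{-s}\ge s/2$ for $s\in[0,1]$.
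So $P\ge(n-1)/(8n)\ge1/16$.
If $\kappa\le m-41$, then the $40$ chores with $\kappa<k\le\kappa+40$ have price at least $1/32$ each, and agent $1$ earns more than one unit.
Hence $\kappa>m-41$ and
\begin{equation}\label{eq:flat}
\gamma_1=2^{-\kappa/40}/P\le64\cdot2^{-m/40}.
\end{equation}

Now let $\bfx$ be the output of the mechanism on $\bfc^1$.
By \eqref{eq:steep}, $c^1_j(x_j)\le4\alpha$ for every $j\ge2$.
Since $c_1^1\le c_1^{40}$ pointwise, Lemma~\ref{lem:mono} and \eqref{eq:flat} give $c^1_1(x_1)\le64\alpha\rho\cdot2^{-m/40}$.
The chore $o_k$ with $k=\lfloor m/80\rfloor$ is fully allocated, so
\begin{align*}
1\le\sum_{i\in N}\frac{c_i^1(x_i)}{c_i^1(o_k)}
&\le64\alpha\rho\cdot2^{-m/80}+5(n-1)\alpha\cdot2^{-m/(320n)}\\
&\le40n\cdot\alpha\rho\cdot2^{-m/(320n)} .\qedhere
\end{align*}
\end{proof}

\section{Approximate Equilibria and the Core}

In this section, we turn to the two weaker notions, for which factors independent of $m$ are achievable.
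We determine the optimal such factor for the first notion and give a polynomial lower bound for the second.

\begin{theorem}\label{thm:ceei}
For all $n\ge2$, $\rho\ge1$, and $\delta>0$, there exists $m_0$ such that, with $m\ge m_0$ divisible chores, every $\alpha$-CEEI mechanism with incentive ratio at most $\rho$ has $\alpha>n-\delta$.
Conversely, for all $n$ and $m$, there is a truthful $\min\{n,m\}$-CEEI mechanism for chores.
\end{theorem}

\begin{theorem}\label{thm:core}
For all $n\ge2$ and $\rho\ge1$, there exists $m_0$ such that, with $m\ge m_0$ divisible chores, every $\alpha$-core mechanism with incentive ratio at most $\rho$ has $\alpha>\sqrt n/2$.
\end{theorem}

Both lower bounds rest on the following lemma, which we prove in Section~\ref{sec:main}.
It assumes nothing about the fairness or efficiency of the mechanism.

\begin{lemma}\label{lem:main}
Let $G_1,\dots,G_h$ be a partition of $N$ into $h\ge2$ nonempty groups, and let $\rho\ge1$ and $\eps>0$.
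There exists $m_0$ such that the following holds for every mechanism $\calM$ for $m\ge m_0$ divisible chores with incentive ratio at most $\rho$.
There are a cost profile $\bfc$, an index $a\in[h]$, and an allocation $\bfy$ such that, with $\bfx=\calM(\bfc)$,
\begin{enumerate}
\item\label{it:flat} $c_i(y_i)\le(1+\eps)\cdot c_i(x_i)$ for every $i\in G_a$,
\item\label{it:steep} $c_j(y_j)\le\eps\cdot c_j(x_j)$ for every $j\notin G_a$, and
\item\label{it:few} in each group other than $G_a$, at most one agent has a nonzero bundle in $\bfy$.
\end{enumerate}
\end{lemma}

Since costs are positive, Properties~\ref{it:flat} and~\ref{it:steep} imply that $c_i(x_i)>0$ whenever $y_i\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:ceei}]
Apply Lemma~\ref{lem:main} with $G_i=\{i\}$ for every $i\in N$ and $\eps=\delta/n^2$.
Suppose that $\bfx$ is an $\alpha$-CEEI with prices $p$.
Every agent with $y_i\ne0$ then has $p(y_i)\le\alpha\cdot c_i(y_i)/c_i(x_i)$.
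Therefore,
\[
n=\sum_{i\in N}p(y_i)\le\alpha(1+\eps)+(n-1)\alpha\eps=\alpha(1+n\eps),
\]
and so $\alpha\ge n/(1+n\eps)>n-\delta$.

For the converse, giving all chores to agent $1$ is truthful, and the prices $p(o)=n\,c_1(o)/c_1(O)$ show that the outcome is an $n$-CEEI.
To obtain the factor $m$, let agents $1,\dots,n$ in turn take the cheapest $m/n$ units of the remaining chores.
This is truthful, as an agent's report does not affect what is available to her.
Let $o^*$ be a chore that agent $n$ finds costliest among those in her bundle.
Some of $o^*$ remained after each earlier turn, so $c_i(x_i)\le(m/n)\,c_i(o^*)$ for every $i\in N$.
Putting the entire price $n$ on $o^*$ shows that the outcome is an $m$-CEEI.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $s=\lceil2\sqrt n\,\rceil$, $h=\lceil s/2\rceil$, and $q=\lfloor s/2\rfloor$.
Then $2\le h=\lceil\sqrt n\,\rceil\le n$ and $hq=\lfloor s^2/4\rfloor\ge n$, so $N$ can be partitioned into $h$ nonempty groups of size at most $q$.
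Since $s-1<2\sqrt n$, we can choose $\eps>0$ with $(1+\eps)(s-1)<2\sqrt n$.

Apply Lemma~\ref{lem:main}, and let $S=\{i\in N\mid y_i\ne0\}$.
By Property~\ref{it:few}, $|S|\le q+h-1=s-1$.
The bundles $z_i=(|S|/n)\,y_i$ divide the proportional share of $S$ among its members.
If $\alpha\le\sqrt n/2$, then every $i\in S$ has
\[
\alpha\,c_i(z_i)\le\frac{\sqrt n}{2}\cdot\frac{s-1}{n}\cdot(1+\eps)\,c_i(x_i)<c_i(x_i),
\]
so $\bfx$ is not in the $\alpha$-core.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:main}

We first describe the idea when all groups are singletons.
A chore is a lattice point $d$, and agent $i$'s cost for it decays exponentially in the coordinate $d_i$, at a rate that only she knows.
Suppose that agent $a$ has by far the slowest rate.
The cost borne by another agent $b$ determines a threshold in coordinate $b$.
She holds almost none of the chores well below the threshold, and she could do all chores well above it almost for free.
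We ask agent $a$ to take over the layer around each threshold, which removes nearly all the cost of the others.

This is cheap for agent $a$ if each layer has many disjoint translates among the chores that she is asked to do.
The translates could fail to exist because they leave the set of chores.
We shape that set so that this happens only when some agent bears a far higher cost than the level guaranteed for agent $a$.
In that case we make the rate of this agent the slowest.
By Lemma~\ref{lem:mono} her cost stays high, and we start over.
The process ends within $h$ rounds.

\paragraph{The chores.}
Let $K$ be a large integer, and set
\[
\Lambda=K^{2h+1}\qquad\text{and}\qquad X_r=\Lambda^{(n+1)r}\quad\text{for }r\in[h].
\]
Writing $d(S)=\sum_{b\in S}d_b$, we define
\[
O=\bigl\{d\in\Z^h \bigm| d([h])=X_h,\ \text{and } d(S)\ge X_{|S|}\text{ for every nonempty }S\subseteq[h]\bigr\}.
\]
This set contains $(X_1,X_2-X_1,\dots,X_h-X_{h-1})$, since the entries of that vector are nondecreasing.
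All coordinates of a chore lie in $[1,X_h]$, so $|O|\le X_h^h=K^{(2h+1)(n+1)h^2}$, which is polynomial in $K$.
We can therefore fix $K$ so large that
\begin{equation}\label{eq:K}
K>4h,\qquad 2^K>n\rho,\qquad |O|\,2^{-K}\le\eps,\qquad
\frac{|O|\,2^{-K}+(1-n2^{-K})^{-1}}{1-4h/K}\le1+\eps .
\end{equation}

Let $m_0=|O|$.
It suffices to treat $m=m_0$.
For larger $m$, cut one chore of $O$ into $m-m_0+1$ identical pieces.
A mechanism for the resulting $m$ chores induces one for $O$, in which an agent's share of the cut chore is her average share of its pieces.
This preserves all costs and does not increase the incentive ratio.
An allocation $\bfy$ of $O$ in turn gives an allocation of the $m$ chores with the same three properties.

\paragraph{The cost functions.}
Each agent $j$ has a \emph{scale} $\ell_j\in\{1,K^2,K^4,\dots,K^{2h}\}$.
If $j\in G_b$, her cost function is
\[
c_j(d)=2^{-d_b/\ell_j}.
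\]
We only consider profiles of this form, and we write $C_j=c_j(\calM_j(\bfc))$ for the cost that agent $j$ bears.
Raising $\ell_j$ raises $c_j$ pointwise.
By Lemma~\ref{lem:mono}, if agent $j$ alone raises her scale, then her cost in the new profile is at least $C_j/\rho$.

\paragraph{Choosing the profile.}
Given a profile, let $\ell$ be its largest scale, let $F$ be the set of agents with scale $\ell$, and let $C_F=\sum_{i\in F}C_i$.
For $r\in[h]$ and $k\ge1$, we call the profile an \emph{$(r,k)$-profile} if
\[
\ell=K^{2(h-r+1)},\qquad F\text{ lies within one group},\qquad|F|=k,\qquad\text{and}\qquad C_F\ge2^{-\Lambda^kX_r}.
\]
An $(h,1)$-profile exists.
Indeed, when all scales are $1$, some agent holds at least $1/n$ of some chore, and thus bears a cost of at least $2^{-X_h}/n$.
After she raises her scale to $K^2$, her cost is at least $2^{-X_h}/(n\rho)\ge2^{-X_h-K}\ge2^{-\Lambda X_h}$.

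Among all pairs $(r,k)$ for which an $(r,k)$-profile exists, take the smallest $r$ and then the largest $k$.
Let $\bfc$ be such a profile, let $\bfx=\calM(\bfc)$, and let $G_a$ be the group containing $F$.
The choice of $r$ and $k$ implies
\begin{align}
C_j&<2^{K-\Lambda^{k+1}X_r}&&\text{for every }j\in G_a\setminus F,\label{eq:maxk}\\
C_j&<2^{K-\Lambda X_{r-1}}&&\text{for every }j\in N,\text{ provided that }r\ge2.\label{eq:minr}
\end{align}
To see this, recall that $\rho<2^K$.
If $j$ violated \eqref{eq:maxk}, raising her scale to $\ell$ would give an $(r,k+1)$-profile.
If $j$ violated \eqref{eq:minr}, raising her scale to $K^2\ell$ would give an $(r-1,1)$-profile.

\paragraph{The allocation $\bfy$.}
Let $t=\ell/K$, which is an integer.
Every agent $j\notin F$ has $\ell_j\le\ell/K^2$, and hence
\begin{equation}\label{eq:gap}
t/\ell_j\ge K .
\end{equation}
For $b\ne a$ and $j\in G_b$, define the threshold $D_j=-\ell_j\log_2C_j$, with $D_j=+\infty$ if $C_j=0$.
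Then
\begin{equation}\label{eq:ratio}
C_j/c_j(d)=2^{(d_b-D_j)/\ell_j}\qquad\text{for every }d\in O.
\end{equation}
Let $\Delta_b=\min_{j\in G_b}D_j$, and let $j_b\in G_b$ attain this minimum.
Define
\[
Q=\{d\in O\mid d_b<\Delta_b+t\text{ for every }b\ne a\}.
\]
In the allocation $\bfy$, every agent $i\in F$ receives a $C_i/C_F$ fraction of each chore in $Q$.
Each chore $d\notin Q$ goes entirely to $j_b$, for some $b\ne a$ with $d_b\ge\Delta_b+t$.

Property~\ref{it:few} holds by construction.
By \eqref{eq:gap} and \eqref{eq:ratio}, each chore given to $j_b$ costs her at most $2^{-K}C_{j_b}$, so Property~\ref{it:steep} follows from \eqref{eq:K}.
The agents in $G_a\setminus F$ receive nothing, and the agents in $F$ share the cost function $f(d)=2^{-d_a/\ell}$.
For Property~\ref{it:flat}, it thus remains to prove that
\begin{equation}\label{eq:goal}
f(Q)\le(1+\eps)\,C_F .
\end{equation}

Let $T=2\ell\Lambda^kX_r$.
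Since $\ell\le\Lambda/K$, $K\ge4$, and $k\le n-1$, we have
\begin{equation}\label{eq:T}
T\le\tfrac12\Lambda^{k+1}X_r\le\Lambda^nX_r .
\end{equation}
Every chore in $Q$ belongs to at least one of the sets
\begin{align*}
Q_0&=\{d\in Q\mid d_a\ge T\},\\
Q_1&=\{d\in Q\mid d_a<T,\text{ and }d_b<\Delta_b-t\text{ for every }b\ne a\},\\
L_b&=\{d\in Q\mid d_a<T\text{ and }d_b\ge\Delta_b-t\},\qquad b\ne a .
\end{align*}
We bound $f$ on each of them.

\paragraph{The chores in $Q_0$ are negligible.}
Every $d\in Q_0$ has $f(d)\le2^{-2\Lambda^kX_r}\le2^{-\Lambda^kX_r}\,C_F\le2^{-K}C_F$.
Hence,
\begin{equation}\label{eq:Q0}
f(Q_0)\le|O|\,2^{-K}\,C_F .
\end{equation}

\paragraph{The chores in $Q_1$ are already almost entirely held by $F$.}
Let $d\in Q_1$, and note that $x_j(d)\le C_j/c_j(d)$ for every agent $j$.
If $j\in G_b$ with $b\ne a$, then $d_b<D_j-t$, so \eqref{eq:gap} and \eqref{eq:ratio} give $x_j(d)\le2^{-K}$.
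If $j\in G_a\setminus F$, then $c_j(d)\ge2^{-d_a}>2^{-T}$, so \eqref{eq:maxk} and \eqref{eq:T} give
\[
x_j(d)\le2^{K+T-\Lambda^{k+1}X_r}\le2^{K-\Lambda^{k+1}X_r/2}\le2^{-K}.
\]
The agents in $F$ therefore hold at least a $1-n2^{-K}$ fraction of every chore in $Q_1$ under $\bfx$, and
\begin{equation}\label{eq:Q1}
f(Q_1)\le(1-n2^{-K})^{-1}\,C_F .
\end{equation}

\paragraph{Each layer $L_b$ is a small part of $Q$.}
Fix $b\ne a$ with $L_b\ne\emptyset$, so that $\Delta_b$ is finite.
Let $e_1,\dots,e_h$ be the standard unit vectors.
For $d\in L_b$ and $u\in\{0,\dots,K-1\}$, define the translate
\[
d^u=d+2ut\,(e_a-e_b).
\]
We claim that $d^u\in O$.
The translation preserves the sum of all coordinates.
It decreases $d(S)$ only if $b\in S$ and $a\notin S$, and then by $2ut<2\ell$.
So it suffices to show that $d(S)\ge X_s+2\ell$ for every such set $S$, where $s=|S|\le h-1$.
We will use that $K$, $t$, and $2\ell$ are all at most $\Lambda\le X_1$.
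\begin{itemize}
\item Suppose that $s\ge r$.
The constraint of $O$ for $S\cup\{a\}$, the bound $d_a<T$, and \eqref{eq:T} give
\[
d(S)\ge X_{s+1}-d_a>\Lambda^{n+1}X_s-\Lambda^nX_s\ge2X_s\ge X_s+2\ell .
\]
\item Suppose that $s\le r-1$.
Then $r\ge2$, and \eqref{eq:minr} applied to $j_b$ gives $\Delta_b>\ell_{j_b}(\Lambda X_{r-1}-K)\ge\Lambda X_{r-1}-K$.
Hence,
\[
d(S)\ge d_b\ge\Delta_b-t>(\Lambda-2)X_{r-1}\ge2X_{r-1}\ge X_s+2\ell .
\]
\end{itemize}
This proves the claim.
Since only coordinate $a$ can increase under the translation, $d^u$ also lies in $Q$.

The $b$-th coordinate of $d^u$ lies in the interval $[\Delta_b-t-2ut,\ \Delta_b+t-2ut)$.
These intervals are disjoint for different $u$, so the map $(d,u)\mapsto d^u$ is injective.
Moreover, $f(d^u)=2^{-2u/K}f(d)\ge f(d)/4$.
Summing over all pairs $(d,u)$ gives $f(Q)\ge K f(L_b)/4$, that is,
\begin{equation}\label{eq:L}
f(L_b)\le\frac4K\,f(Q).
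\end{equation}

Finally, adding \eqref{eq:Q0}, \eqref{eq:Q1}, and \eqref{eq:L} for all $b\neq a$, we obtain
\[
f(Q)\le\Bigl(|O|\,2^{-K}+(1-n2^{-K})^{-1}\Bigr)C_F+\frac{4h}{K}\,f(Q).
\]
By the last condition in \eqref{eq:K}, this implies \eqref{eq:goal} and completes the proof of Lemma~\ref{lem:main}. \qed

\appendix

\section{Proof of Corollary~\ref{cor:goods}}\label{sec:goods}

Split the agents into two fixed nonempty teams, and assign half of every good to each team.
Each team divides its half by the mechanism of Theorem~\ref{thm:pa}, and whatever that mechanism leaves unallocated goes to a fixed member of the other team.
All goods are allocated.
The leftovers that an agent receives do not depend on her report, so the mechanism is truthful by additivity.

Fix a team $N'$.
Let $u_i$ and $p$ be the utilities and prices in a CEEI for $N$, and let $u_i'$ and $p'$ be those in a CEEI in which $N'$ alone divides all the goods.
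Every $i\in N'$ obtains utility at least $u_i'/(2e)$ from our mechanism.
By Lemma~\ref{lem:chain}, it suffices to show that $u_i'\ge u_i$.
This is the known population monotonicity of the CEEI for goods~\cite{SS19}, and we include a short argument for completeness.

Suppose that $S=\{i\in N'\mid u_i'<u_i\}$ is nonempty.
Let $Y$ be the set of goods of which some member of $S$ receives a part in the first equilibrium, so that $p(Y)\ge|S|$.
If $i\in S$ receives a part of $o\in Y$ in that equilibrium, then
\[
p'(o)\ge\frac{v_i(o)}{u_i'}>\frac{v_i(o)}{u_i}=p(o).
\]
On the other hand, every $j\in N'\setminus S$ has $v_j(o)/u_j'\le v_j(o)/u_j\le p(o)<p'(o)$.
Hence only members of $S$ buy goods from $Y$ in the second equilibrium.
This gives $|S|\ge p'(Y)>p(Y)\ge|S|$, a contradiction. \qed

\end{document}
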